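\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\oW}{\overline{W}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal number of test functions for moment sets]{The optimal number of test functions for controlling\\ the Wasserstein radius of a moment set}
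\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many test functions are needed to confine every probability measure with the same moments as a given measure $\mu$ to a Wasserstein ball around $\mu$. The test functions may depend on $\mu$. This number governs the worst-case error of the moment relaxation of multi-marginal optimal transport with Lipschitz costs on compact spaces. We prove non-asymptotic lower and upper bounds in terms of constrained optimal transport from $\mu$ to itself. For $n$-fold products of a measure with suitable finite moments, the bounds match on the exponential scale: the smallest radius attainable with $e^{nR+o(n)}$ test functions converges to the distribution-preserving distortion-rate function at rate $R>0$. For example, the standard Gaussian measure on $\R^n$ requires exactly $(\epsilon^2-\epsilon^4/4)^{-n/2+o(n)}$ test functions for a $2$-Wasserstein radius $\epsilon\sqrt{n}$ with $0<\epsilon<\sqrt2$. This is exponentially more than Tchakaloff's theorem forces, and exponentially fewer than any partition needs. For compactly supported Riemann integrable densities and an arbitrary norm, we also determine the required number in the limit of small radius, up to a factor polynomial in the dimension.
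\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we ask how accurately $m$ generalized moments can determine a probability measure. Given a probability measure $\mu$ with finite $p$-th moment on a Polish space $(\CY,d_{\CY})$, where $p\in[1,\infty)$, we study the following design problem:
\begin{align}
r_p(\mu,m):=\inf_{|\CG|\le m}\oW_p(\mu,[\mu]_{\CG}).
\label{eqn:radius}\tag{$\mathsf{R}$}
\end{align}
The objective is the radius of a moment set in the Wasserstein metric $W_p$, in the sense of Neufeld and Xiang \cite[Definition~2.3]{NX}.

\begin{definition}[Moment set and its radius]\label{def:momentset}
Let $\CG$ be a finite collection of $\mu$-integrable Borel functions $\CY\to\R$, called test functions. The moment set $[\mu]_{\CG}$ consists of the probability measures $\nu$ with finite $p$-th moment such that every $g\in\CG$ is $\nu$-integrable and $\int g\dd\nu=\int g\dd\mu$.\footnote{For $p>1$, the definition in \cite{NX} asks for $p$-integrable test functions. The two conventions agree for bounded test functions, and these suffice on compact spaces by Proposition~\ref{prop:regular}.} Its radius is
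\[
\oW_p(\mu,[\mu]_{\CG}):=\sup_{\nu\in[\mu]_{\CG}}W_p(\mu,\nu).
\]
\end{definition}

The problem comes from multi-marginal optimal transport (MMOT). Alfonsi, Coyaud, Ehrlacher, and Lombardi \cite{ACEL} relaxed the marginal constraints of MMOT to finitely many moment constraints. They obtained convergence rates for piece-wise constant and piece-wise affine test functions on an interval. Neufeld and Xiang \cite{NX} turned the relaxation into an algorithm that returns feasible couplings, and they bounded its error by the radii of the moment sets of the marginals. They also showed that the piece-wise affine test functions of a triangulation give a radius of at most twice the mesh size. On $[0,1]^n$ with the Euclidean norm, this guarantees a $W_2$-radius $\epsilon$ with $(1+\lceil2\sqrt n/\epsilon\rceil)^n$ test functions \cite[Corollary~6.6]{NX}. Each test function is a decision variable in their algorithm, so it matters how far this number can be reduced.

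The other estimates that we know of also concern prescribed families. De~Pascale, Nenna, and Pinheiro \cite{DNP} recently proved that a partition of unity supported in balls of radius $r$ gives a $W_\infty$-radius of at most $2r$. Polynomial and trigonometric moments are treated in \cite{KV,CHKW}. Random features give Wasserstein control within restricted model classes \cite{GBKT,VG}, whereas the measure $\nu$ in Definition~\ref{def:momentset} is unrestricted.

A general lower bound follows from Tchakaloff's theorem \cite{BT}, which is used in \cite{ACEL,NX,DNP} to obtain sparse solutions. The set $[\mu]_{\CG}$ contains a measure with at most $|\CG|+1$ atoms, so $r_p(\mu,m)$ is at least the $(m+1)$-point quantization error of $\mu$. A related observation about discriminators of limited capacity appears in \cite{Arora}. For the uniform measure on a cube, this identifies the order $m^{-1/n}$. However, it leaves a gap in the number of test functions that is exponential in $n$.

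We close this gap by relating \eqref{eqn:radius} to the couplings of $\mu$ \emph{with itself}. For the lower bound, we write $\mu$ as an average of nearly discrete members of $[\mu]_{\CG}$ and average their optimal couplings with $\mu$. The result is a self-coupling of $\mu$ with mutual information at most $\log(m+1)$. For the upper bound, we start from a self-coupling with bounded density $k(x,y)$ with respect to $\mu\otimes\mu$. The test functions are randomly sampled sections $k(x_j,\cdot\,)$, together with one function that records the transportation cost. Our contributions are the following.
\begin{enumerate}[label=(\arabic*)]
\item We show that, on a compact metric space, $m$ optimal test functions are as accurate as the best self-coupling with density at most $m$, up to an additive error and a change of $m$ by a factor that depends only on this error and on the logarithm of a covering number (Theorem~\ref{thm:bounds}). Requiring continuous test functions costs nothing (Proposition~\ref{prop:regular}).
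\item We determine the limit of $r_p(\mu^{\otimes n},e^{nR+o(n)})$ for every $R>0$, every normalized $\ell^q$-product metric with $q<\infty$, and every $\mu$ with a finite moment of order $\max\{p,q\}$ (Theorem~\ref{thm:product}). This is our main result. For Gaussian measures and $p=2$, we prove in addition that every partition is exponentially sub-optimal (Theorem~\ref{thm:partition}).
\item For every norm on $\R^n$ and every compactly supported Riemann integrable density, we determine the number of test functions needed as the radius tends to $0$, up to a factor polynomial in $n$ for fixed $p$ (Theorem~\ref{thm:density}). For the uniform measure on the Euclidean cube and $p=2$, the count in \cite{NX} can be divided by $(8\pi e)^{n/2+o(n)}$, and by no more.
\item We deduce the best worst-case error of the moment relaxation of MMOT with Lipschitz costs on compact spaces (Proposition~\ref{prop:mmot}).
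\end{enumerate}
The lower bounds hold for all test functions. The upper bounds use test functions adapted to $\mu$, which is permitted in MMOT because the marginals are given.

Section~\ref{sec:bounds} contains the notations and the non-asymptotic bounds. Section~\ref{sec:sharp} derives the asymptotic results, and Section~\ref{sec:mmot} applies them to MMOT. All proofs are collected in Section~\ref{sec:proofs}.

\section{Moment sets and self-couplings}\label{sec:bounds}

\subsection{Settings and notations}
Throughout, $p\in[1,\infty)$ and logarithms are natural. We write $\CP(\CY)$ for the Borel probability measures on $\CY$, and $\CP_p(\CY)$ for those with finite $p$-th moment. The set of couplings of $\mu$ and $\nu$ is $\Gamma(\mu,\nu)$, and
\[
\cost_p(\pi):=\Big(\int d_{\CY}(x,y)^p\,\pi(\mathrm{d}x,\mathrm{d}y)\Big)^{1/p},\qquad W_p(\mu,\nu):=\min_{\pi\in\Gamma(\mu,\nu)}\cost_p(\pi).
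\]
We denote relative entropy by $H(\,\cdot\,|\,\cdot\,)$, the push-forward of $\mu$ under $Q$ by $Q_\#\mu$, and the measure with density $\psi$ with respect to $\mu$ by $\psi\mu$. The number of test functions needed for radius $\epsilon$ is
\[
m_p(\mu,\epsilon):=\inf\{m\in\N:r_p(\mu,m)\le\epsilon\}.
\]
We use Tchakaloff's theorem in the following form \cite[Corollary~2]{BT}: given a probability measure and $m$ integrable functions, some probability measure with at most $m+1$ atoms gives these functions the same integrals.

\begin{definition}[Constrained self-transport]\label{def:self}
For $\mu\in\CP_p(\CY)$, $K\ge1$, and $R\ge0$, let
\begin{align*}
T_p(\mu,K)&:=\inf\big\{\cost_p(\pi):\pi\in\Gamma(\mu,\mu),\ \pi\le K\,\mu\otimes\mu\big\},\\
D_p(\mu,R)&:=\inf\big\{\cost_p(\pi):\pi\in\Gamma(\mu,\mu),\ H(\pi\,|\,\mu\otimes\mu)\le R\big\}.
\end{align*}
\end{definition}

Both quantities are known from other contexts. The first is a capacity-constrained transport problem \cite{KM}. The second is an information-constrained transport problem \cite{Cuturi,BWO}. Its $p$-th power is the distortion-rate function of distribution-preserving, or perfectly realistic, lossy compression \cite{LKK,SLY,BM}. The function $R\mapsto D_p(\mu,R)^p$ is finite and convex on $[0,\infty)$, hence continuous on $(0,\infty)$.

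\subsection{Non-asymptotic bounds}\label{ssec:bounds}

\begin{theorem}[Lower and upper bounds for the optimal radius]\label{thm:bounds}
Let $(\CY,d_{\CY})$ be a Polish space, let $\mu\in\CP_p(\CY)$, and let $m\in\N$. Then,
\begin{enumerate}[label=(\roman*)]
\item\label{s:entropy} $r_p(\mu,m)\ge D_p\big(\mu,\log(m+1)\big)$.
\end{enumerate}
Suppose in addition that $\CY$ has diameter at most $\Delta<\infty$, and let $K\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*),resume]
\item\label{s:lower} If $m\le\delta K-2$, then $r_p(\mu,m)\ge T_p(\mu,K)-\delta^{1/p}\Delta$.
\item\label{s:upper} Suppose that $\CY$ is covered by $M\ge2$ closed balls of radius $\eta\ge0$. If $m\ge16K\delta^{-2}\log M+2$, then some collection $\CG$ of at most $m$ bounded test functions satisfies
\[
\oW_p(\mu,[\mu]_{\CG})\le T_p(\mu,K)+\delta^{1/p}\Delta+4\eta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
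See Section~\ref{ssec:proof-bounds}.
\end{proof}

A mesh of resolution $\eta$ uses about $M$ test functions. In statement~\ref{s:upper}, $M$ enters only through its logarithm, so $\eta$ can be taken much smaller than the target radius.

The algorithm in \cite{NX} needs continuous test functions. The next result shows that this is no restriction on compact spaces.

\begin{proposition}[Continuous test functions suffice]\label{prop:regular}
Let $\CY$ be compact and let $\mu\in\CP(\CY)$. Let $(\psi_v)_{v\in V}$ be a finite continuous partition of unity such that each set $\{\psi_v>0\}$ has diameter at most $\eta$. Then, for every finite collection $\CG$ of test functions, there is $\CG'\subset\mathrm{span}\{\psi_v:v\in V\}$ with $|\CG'|\le|\CG|$ and
\[
\oW_p(\mu,[\mu]_{\CG'})\le\oW_p(\mu,[\mu]_{\CG})+\eta.
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:regular}]
See Section~\ref{ssec:proof-bounds}.
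\end{proof}

In particular, on a compact subset of $\R^n$, the infimum in \eqref{eqn:radius} is approached by $m$ linear combinations of the simplicial test functions of \cite[Proposition~3.7]{NX} on a fine mesh.

\section{The optimal number of test functions in high dimensions}\label{sec:sharp}

\subsection{The exact exponent for product measures}\label{ssec:product}

\begin{theorem}[Coding theorem for moment sets]\label{thm:product}
Let $(\CS,d)$ be a Polish space, let $p,q\in[1,\infty)$, and let $\mu\in\CP_{\max\{p,q\}}(\CS)$. Equip $\CS^n$ with the metric
\[
d_n(x,y):=\Big(\frac1n\sum_{i=1}^nd(x_i,y_i)^q\Big)^{1/q}.
\]
If $(m_n)_{n\in\N}\subset\N$ satisfies $\frac1n\log m_n\to R\in(0,\infty)$, then
\[
\lim_{n\to\infty}r_p(\mu^{\otimes n},m_n)=D_q(\mu,R).
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:product}]
See Section~\ref{ssec:proof-product}.
\end{proof}

The limit does not depend on the order $p$ of the Wasserstein metric. In the next two results, $\gamma_n$ is the standard Gaussian measure on $\R^n$, and the metric is $n^{-1/2}\|x-y\|_2$.

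\begin{corollary}[Gaussian measures]\label{cor:gauss}
For all $p\in[1,\infty)$ and $\epsilon\in(0,\sqrt2)$,
\[
\lim_{n\to\infty}m_p(\gamma_n,\epsilon)^{1/n}=\big(\epsilon^2-\epsilon^4/4\big)^{-1/2}.
\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
See Section~\ref{ssec:proof-product}.
\end{proof}

By Shannon's rate-distortion theorem, $\max\{1,\epsilon^{-1}\}^ne^{o(n)}$ atoms approximate $\gamma_n$ within $\epsilon$ in $W_2$. The lower bound from Tchakaloff's theorem is therefore exponentially too small for every $\epsilon\in(0,\sqrt2)$.

One might try to attain the optimal exponent with the cells of a well-chosen quantizer. This is impossible, even if sub-exponentially many arbitrary functions are added.

\begin{theorem}[Partitions are exponentially sub-optimal]\label{thm:partition}
Let $\CG_n$ consist of the indicators of a Borel partition of $\R^n$ into at most $m_n$ sets, together with at most $\ell_n\ge1$ further $\gamma_n$-integrable functions. If $\frac1n\log m_n\to R\in[0,\infty)$ and $\frac1n\log\ell_n\to0$, then
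\[
\liminf_{n\to\infty}\oW_2(\gamma_n,[\gamma_n]_{\CG_n})^2\ge2e^{-2R}.
\]
Hence, for a $W_2$-radius $\epsilon\in(0,\sqrt2)$, such collections must exceed the optimal size by a factor of at least $(2-\epsilon^2/2)^{n/2+o(n)}$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:partition}]
See Section~\ref{ssec:proof-product}.
\end{proof}

\begin{remark}[Comparison with lossy compression]
The curves $D_2(\gamma_1,R)^2=2-2\sqrt{1-e^{-2R}}$ and $2e^{-2R}$ are the Gaussian distortion-rate functions under perfect realism with unlimited common randomness and with none, respectively; see \cite{LKK,Wagner}. Our proof of Theorem~\ref{thm:bounds}\ref{s:entropy} uses the converse argument of that theory, with an extreme point of the moment set (cf.\ \cite{Winkler}) as the common randomness. The upper bound needs a different argument from the coding theorems in \cite{SLY,Wagner}. A randomized code has to perform well on average, whereas a single collection $\CG$ has to control every member of $[\mu]_{\CG}$.
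\end{remark}

\subsection{Densities in the compact Euclidean case}\label{ssec:density}
We now drop the product structure, fix the dimension, and let the radius tend to $0$.

\begin{theorem}[Small radius under an arbitrary norm]\label{thm:density}
For each $p\in[1,\infty)$ there is $C_p<\infty$ with the following property. Let $n\in\N$, let $\|\cdot\|$ be a norm on $\R^n$ with unit ball $B$, and let $\CY\subset\R^n$ be compact with the induced metric. Let $\mu\in\CP(\CY)$ have a Riemann integrable density $\varrho$ on $\R^n$, and define
\[
Z:=\vol(B)^{-1/n}\Big(\int\varrho^{\frac n{n+p}}\dd x\Big)^{\frac1n+\frac1p}.
\]
Then,
\[
\Big(\frac n{n+p}\Big)^{1/p}Z\le\liminf_{m\to\infty}m^{1/n}r_p(\mu,m)\le\limsup_{m\to\infty}m^{1/n}r_p(\mu,m)\le(2n)^{C_p/n}Z.
\]
Consequently, all limit points of $(\epsilon/Z)^n\,m_p(\mu,\epsilon)$ as $\epsilon\downarrow0$ lie in $[e^{-1},(2n)^{C_p}]$.
\end{theorem}
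\begin{proof}[Proof of Theorem~\ref{thm:density}]
See Section~\ref{ssec:proof-density}.
\end{proof}

The lower bound here is the classical one for quantization. The new assertion is that moment sets attain it up to a factor $1+O(n^{-1}\log n)$ in the radius, uniformly over norms and densities.

\begin{remark}[Comparison with grid-based test functions]\label{rmk:grid}
Let $\mu$ be uniform on $[0,1]^n$, with the Euclidean norm and $p=2$. Then $Z=(1+o(1))\sqrt{n/(2\pi e)}$ as $n\to\infty$. The count in \cite[Corollary~6.6]{NX} is asymptotic to $(2\sqrt n/\epsilon)^n$ as $\epsilon\downarrow0$. In this limit it exceeds $m_2(\mu,\epsilon)$ by the factor $(8\pi e)^{n/2+o(n)}$, where $\sqrt{8\pi e}\approx8.27$.

A sharper analysis of the same test functions cannot remove the exponential loss. These functions satisfy $g_v(v')=\mathbf 1_{\{v=v'\}}$ at the vertices, so their moment set contains $\sum_v(\int g_v\dd\mu)\delta_v$. On a cubic grid of spacing $h$, this measure is at $W_2$-distance at least $h\sqrt{n/12}$ from $\mu$. The grid thus loses a factor of at least $(\pi e/6)^{n/2+o(n)}$.
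\end{remark}

\section{Consequences for multi-marginal optimal transport}\label{sec:mmot}

Let $\CX_1,\ldots,\CX_N$ be compact metric spaces, and equip their product with the sum of the metrics. Given $\mu_i\in\CP(\CX_i)$ and finite collections $\CG_i$ of test functions, let $\mathsf{OT}(f)$ be the infimum of $\int f\dd\pi$ over the couplings $\pi$ of $\mu_1,\ldots,\mu_N$. Let $\mathsf{OT}_{\mathsf{relax}}(f)$ be the infimum over all $\pi$ whose $i$-th marginal lies in $[\mu_i]_{\CG_i}$ for each $i$.

Following \cite[Definition~2.8]{NX}, a \emph{reassembly} of the law of $(Y_1,\ldots,Y_N)$ is the law of any $(X_1,\ldots,X_N)$ such that $X_i$ has law $\mu_i$ and each pair $(Y_i,X_i)$ is a $W_1$-optimal coupling.

\begin{proposition}[Worst-case error of the relaxation]\label{prop:mmot}
In the setting above, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item\label{s:gap} The supremum of $\mathsf{OT}(f)-\mathsf{OT}_{\mathsf{relax}}(f)$ over all $1$-Lipschitz $f$ equals $\sum_{i=1}^N\oW_1(\mu_i,[\mu_i]_{\CG_i})$. Its infimum over all collections with $|\CG_i|\le m_i$ is therefore $\sum_{i=1}^Nr_1(\mu_i,m_i)$.
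\item\label{s:reassembly} Let $N=2$, $\CX_1=\CX_2$, $\mu_1=\mu_2=\mu$, $\CG_1=\CG_2$, $|\CG_1|\le m$, and $f=d_{\CX_1}$. Then, some optimal solution of the relaxation has a reassembly with sub-optimality at least $D_1(\mu,\log(m+1))$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:mmot}]
See Section~\ref{ssec:proof-mmot}.
\end{proof}

For example, let $\CS$ be compact and let all $N$ marginals equal $\mu^{\otimes n}$ on $(\CS^n,d_n)$. With $e^{nR+o(n)}$ test functions per marginal, where $R>0$, the best worst-case error converges to $N\,D_q(\mu,R)$.

\begin{remark}[Scope]
In statement~\ref{s:gap}, the test functions are chosen before the cost function. Our results concern their number, and we make no claim about the cost of the global minimization oracle of \cite{NX} for these functions. We also do not determine the exact constant in a fixed dimension, or the best exponent for a single collection that has to work for all $\mu$.
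\end{remark}

\section{Proofs of theoretical results}\label{sec:proofs}

\subsection{Proofs of results in Section~\ref{ssec:bounds}}\label{ssec:proof-bounds}

We will use the following standard fact. For $\mu\in\CP_p(\CY)$ and $\eta>0$, there is a Borel map $Q:\CY\to\CY$ with finite range such that $\int d_{\CY}(y,Q(y))^p\,\mu(\mathrm{d}y)\le\eta^p$. Indeed, one can project onto a long initial segment of a dense sequence and use dominated convergence.

The first lemma turns test functions into a self-coupling.

\begin{lemma}\label{lem:decomposition}
Let $\mu\in\CP_p(\CY)$, $|\CG|\le m$, and $\eta>0$. There is $\pi\in\Gamma(\mu,\mu)$ such that:
\begin{enumerate}[label=(\alph*)]
\item\label{d:cost} $\cost_p(\pi)\le\oW_p(\mu,[\mu]_{\CG})+2\eta$;
\item\label{d:entropy} $H(\pi\,|\,\mu\otimes\mu)\le\log(m+1)$;
\item\label{d:density} for every $\delta\in(0,1)$, some measure $\sigma\le\pi$ of mass at least $1-\delta$ satisfies $\sigma\le\frac{m+1}{\delta}\,\mu\otimes\mu$.
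\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
Take $Q$ as above. Let $A_1,\ldots,A_J$ be its level sets of positive $\mu$-measure, and let $\mu_j:=\mu(\,\cdot\,|A_j)$. The polytope
\[
\Big\{w\in\R_+^J:\ \sum_jw_j=1,\quad\sum_jw_j\int g\dd\mu_j=\int g\dd\mu\quad\forall g\in\CG\Big\}
\]
contains $(\mu(A_j))_j$. Write this point as a convex combination $\sum_u\lambda_uw^u$ of vertices. There are at most $m+1$ equality constraints, so each $w^u$ has at most $m+1$ non-zero entries. The measures $\nu_u:=\sum_jw^u_j\mu_j$ have bounded densities with respect to $\mu$. They belong to $[\mu]_{\CG}$ and satisfy $\sum_u\lambda_u\nu_u=\mu$.

Let $\beta_u\in\Gamma(\mu,\nu_u)$ be $W_p$-optimal and let $\alpha_{u,j}:=\beta_u(\,\cdot\times A_j)$. Then $\alpha_{u,j}$ has mass $w^u_j$, and $\sum_j\alpha_{u,j}=\mu$. Define
\[
\pi_u:=\sum_j\alpha_{u,j}\otimes\mu_j\in\Gamma(\mu,\nu_u),\qquad\pi:=\sum_u\lambda_u\pi_u\in\Gamma(\mu,\mu).
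\]

To prove \ref{d:cost}, let $(X,Y)$ have law $\sum_u\lambda_u\beta_u$. Given $(X,Y)$ with $Y\in A_j$, draw $Y'$ from $\mu_j$. Then $(X,Y')$ has law $\pi$, both $Y$ and $Y'$ have law $\mu$, and $Q(Y)=Q(Y')$. Thus $d_{\CY}(Y,Y')$ has $L^p$-norm at most $2\eta$. Since $d_{\CY}(X,Y)$ has $L^p$-norm at most $\oW_p(\mu,[\mu]_{\CG})$, Minkowski's inequality gives \ref{d:cost}.

Since $\alpha_{u,j}\le\mu$, the density of $\pi_u$ with respect to $\mu\otimes\nu_u$ is at most $1/w^u_j$ on $\CY\times A_j$ whenever $w_j^u>0$. Joint convexity of relative entropy gives
\[
H(\pi\,|\,\mu\otimes\mu)\le\sum_u\lambda_uH(\pi_u\,|\,\mu\otimes\nu_u)\le\sum_u\lambda_u\sum_{j:\,w^u_j>0}w^u_j\log\frac1{w^u_j}\le\log(m+1),
\]
which is \ref{d:entropy}.

To prove \ref{d:density}, let $\sigma$ be the sum of the terms $\lambda_u\alpha_{u,j}\otimes\mu_j$ with $w^u_j\ge\delta/(m+1)$. The omitted terms have total mass at most $\delta$, and
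\[
\sigma\le\sum_{u,j}\lambda_u\frac{(m+1)w^u_j}{\delta}\,\mu\otimes\mu_j=\frac{m+1}\delta\,\mu\otimes\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:completion}
Let $\CY$ have diameter at most $\Delta$, let $\mu\in\CP(\CY)$, and let $\delta\in(0,1)$. Suppose that a measure $\sigma\le K\,\mu\otimes\mu$ has mass at least $1-\delta$ and that both of its marginals are at most $\mu$. Then,
\[
T_p(\mu,K+\delta^{-1})^p\le\int d_{\CY}^p\dd\sigma+\delta\Delta^p.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:completion}]
Scale $\sigma$ down to mass exactly $1-\delta$, and write its marginals as $\mu-\alpha$ and $\mu-\beta$. Then $0\le\alpha,\beta\le\mu$, and both have mass $\delta$. The coupling $\sigma+\delta^{-1}\alpha\otimes\beta$ gives the bound.
\end{proof}

The next lemma turns a self-coupling into test functions.

\begin{lemma}\label{lem:sampling}
Let $(A,d)$ be a metric space with at most $M$ points and diameter at most $\Delta$, where $M\ge2$. Let $\mu\in\CP(A)$, $K\ge1$, $\delta\in(0,1)$, and $\ell:=\lceil16K\delta^{-2}\log M\rceil$. There is $\CG$ with $|\CG|\le\ell+1$ such that
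\[
\oW_p(\mu,[\mu]_{\CG})^p\le T_p(\mu,K)^p+\delta\Delta^p.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $\pi$ attain $T_p(\mu,K)$. Set $k(x,y):=\pi(x,y)/(\mu(x)\mu(y))$ if $\mu(x)\mu(y)>0$, and $k(x,y):=1$ otherwise. For all $x,y\in A$,
\begin{align}
0\le k(x,y)\le K,\qquad\int k(\,\cdot\,,y)\dd\mu=\int k(x,\cdot\,)\dd\mu=1.
\label{eqn:kernel}
\end{align}
For $\nu\in\CP(A)$, let $h_\nu(x):=\int k(x,\cdot\,)\dd\nu$. Then $h_\nu\mu$ is a probability measure, and $h_\mu\equiv1$.

\emph{Step 1: we find $x_1,\ldots,x_\ell\in A$ such that}
\begin{align}
\int(1-h_\nu)^+\dd\mu\le\frac1\ell\sum_{j=1}^\ell\big(1-h_\nu(x_j)\big)^++\delta\qquad\forall\nu\in\CP(A).
\label{eqn:uniform}
\end{align}
Let $X_1,\ldots,X_\ell$ have law $\mu$, and let $\xi_1,\ldots,\xi_\ell$ be uniform signs, all independent. We apply symmetrization and then the contraction principle for the $1$-Lipschitz function $t\mapsto(1-t)^+$; see \cite[Lemmas~26.2 and~26.9]{SSBD}. These give the two inequalities in
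\begin{align*}
\EXP\sup_\nu\bigg[\int(1-h_\nu)^+\dd\mu-\frac1\ell\sum_j\big(1-h_\nu(X_j)\big)^+\bigg]
&\le\frac2\ell\,\EXP\sup_\nu\sum_j\xi_j\big(1-h_\nu(X_j)\big)^+\\
&\le\frac2\ell\,\EXP\sup_\nu\sum_j\xi_jh_\nu(X_j)=\frac2\ell\,\EXP\max_{y\in A}S_y,
\end{align*}
where $S_y:=\sum_j\xi_jk(X_j,y)$. The equality holds because $h_\nu$ is linear in $\nu$.

Let $\lambda:=\sqrt{(\log M)/(\ell K)}$, so that $\lambda K\le1$. By \eqref{eqn:kernel}, $\EXP[k(X_1,y)^2]\le K$. Since $\cosh t\le1+t^2$ on $[0,1]$,
\[
\EXP e^{\lambda S_y}=\big(\EXP\cosh(\lambda k(X_1,y))\big)^\ell\le e^{\ell\lambda^2K}.
\]
Jensen's inequality yields $\EXP\max_yS_y\le\lambda^{-1}\log M+\ell\lambda K=2\sqrt{\ell K\log M}$. The expected supremum above is thus at most $4\sqrt{K(\log M)/\ell}\le\delta$. Hence some realization satisfies \eqref{eqn:uniform}.

\emph{Step 2: we construct the test functions.} Let
\[
c(y):=\int d(x,y)^pk(x,y)\,\mu(\mathrm{d}x),\qquad\CG:=\{k(x_1,\cdot\,),\ldots,k(x_\ell,\cdot\,),c\},
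\]
and let $\nu\in[\mu]_{\CG}$. Then $h_\nu(x_j)=h_\mu(x_j)=1$ for all $j$. By \eqref{eqn:uniform}, the total variation distance $\int(1-h_\nu)^+\dd\mu$ between $\mu$ and $h_\nu\mu$ is at most $\delta$.

The measure $k\cdot(\mu\otimes\nu)$ is a coupling of $h_\nu\mu$ and $\nu$. If $(X',Y)$ has this law, then
\[
\EXP\,d(X',Y)^p=\int c\dd\nu=\int c\dd\mu=T_p(\mu,K)^p.
\]
By gluing, there is $X$ with law $\mu$ that differs from $X'$ with probability at most $\delta$. Therefore $W_p(\mu,\nu)^p\le\EXP\,d(X,Y)^p\le T_p(\mu,K)^p+\delta\Delta^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Statement~\ref{s:entropy} follows from parts \ref{d:cost} and \ref{d:entropy} of Lemma~\ref{lem:decomposition} by letting $\eta\downarrow0$. In the same way, parts \ref{d:cost} and \ref{d:density} together with Lemma~\ref{lem:completion} give
\[
T_p\big(\mu,(m+2)/\delta\big)^p\le r_p(\mu,m)^p+\delta\Delta^p.
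\]
Since $T_p(\mu,\cdot\,)$ is non-increasing, statement~\ref{s:lower} follows.

For statement~\ref{s:upper}, let $A$ be the set of centers of the balls, and let $Q:\CY\to A$ be a Borel map that moves each point by at most $\eta$. Pushing couplings forward under $Q\times Q$ shows that $T_p(Q_\#\mu,K)\le T_p(\mu,K)+2\eta$. Apply Lemma~\ref{lem:sampling} to $Q_\#\mu$ to obtain a collection $\bar\CG$ on $A$, and let $\CG:=\{g\circ Q:g\in\bar\CG\}$. If $\nu\in[\mu]_{\CG}$, then $Q_\#\nu\in[Q_\#\mu]_{\bar\CG}$, and so
\[
W_p(\mu,\nu)\le W_p(Q_\#\mu,Q_\#\nu)+2\eta\le T_p(\mu,K)+\delta^{1/p}\Delta+4\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Discard the functions $\psi_v$ that vanish identically. Let $\mu_v:=\psi_v\mu/\int\psi_v\dd\mu$ if the denominator is positive. Otherwise, let $\mu_v$ be a Dirac measure at a point of $\{\psi_v>0\}$. Let $\CG'$ consist of the functions $g':=\sum_v(\int g\dd\mu_v)\psi_v$ for $g\in\CG$.

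Given $\nu\in[\mu]_{\CG'}$, put $\nu':=\sum_v(\int\psi_v\dd\nu)\mu_v$. Then
\[
\int g\dd\nu'=\int g'\dd\nu=\int g'\dd\mu=\int g\dd\mu\qquad\forall g\in\CG,
\]
so $\nu'\in[\mu]_{\CG}$. The coupling $\sum_v(\psi_v\nu)\otimes\mu_v$ shows that $W_p(\nu,\nu')\le\eta$. The claim follows from the triangle inequality.
\end{proof}

\subsection{Proofs of results in Section~\ref{ssec:product}}\label{ssec:proof-product}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $s:=\max\{p,q\}$. The power mean inequality gives
\begin{align}
d_n(x,y)^s\le\frac1n\sum_{i=1}^nd(x_i,y_i)^s.
\label{eqn:powermean}
\end{align}
In particular, $\mu^{\otimes n}\in\CP_p(\CS^n)$.

\emph{Step 1: the lower bound.} Let $w:=\liminf_nr_p(\mu^{\otimes n},m_n)$. We may assume that $w<\infty$, and we fix $t>w$. Along a subsequence, Lemma~\ref{lem:decomposition} gives $\pi_n\in\Gamma(\mu^{\otimes n},\mu^{\otimes n})$ and $\sigma_n\le\pi_n$ such that
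\[
\int d_n\dd\pi_n\le w+o(1),\qquad\sigma_n(\CS^n\times\CS^n)\ge1-\frac1n,\qquad\sigma_n\le n(m_n+1)\,\mu^{\otimes n}\otimes\mu^{\otimes n}.
\]
By Markov's inequality, $\sigma_n(\{d_n\le t\})\ge\tau:=\frac12(1-w/t)>0$ for large $n$. Let $\theta_n$ be the restriction of $\sigma_n$ to $\{d_n\le t\}$, normalized to mass~$1$. Its density with respect to $\mu^{\otimes n}\otimes\mu^{\otimes n}$ is at most $n(m_n+1)/\tau$. Since $\theta_n\le\pi_n/\tau$, both of its marginals on $\CS^n$ are at most $\mu^{\otimes n}/\tau$.

Let $\bar\theta_n\in\CP(\CS\times\CS)$ be the average over $i$ of the laws of $(x_i,y_i)$ under $\theta_n$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the coordinates. Together with convexity, this gives
\[
H(\bar\theta_n\,|\,\mu\otimes\mu)\le\frac1n\log\frac{n(m_n+1)}\tau=R+o(1).
\]
By the same argument, both marginals of $\bar\theta_n$ have relative entropy at most $\frac1n\log\frac1\tau$ with respect to $\mu$. They converge to $\mu$ in total variation by Pinsker's inequality. Hence $(\bar\theta_n)$ is tight and has a weak limit point $\theta\in\Gamma(\mu,\mu)$.

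Moreover, $\int d^q\dd\bar\theta_n=\int d_n^q\dd\theta_n\le t^q$. Lower semi-continuity gives $H(\theta\,|\,\mu\otimes\mu)\le R$ and $\cost_q(\theta)\le t$. Letting $t\downarrow w$ proves that $D_q(\mu,R)\le w$.

\emph{Step 2: the upper bound.} Fix $0<R'<R''<R$, $\eta>0$, and $\delta\in(0,1)$. Choose $\pi\in\Gamma(\mu,\mu)$ with $H(\pi\,|\,\mu\otimes\mu)\le R'$ and $\cost_q(\pi)\le D_q(\mu,R')+\eta$. Choose a Borel map $Q$ from $\CS$ to a finite set $A\subset\CS$ with $\int d(x,Q(x))^s\,\mu(\mathrm{d}x)\le\eta^s$. Let $\bar\mu:=Q_\#\mu$ and $\bar\pi:=(Q\times Q)_\#\pi$. The data processing inequality and Minkowski's inequality give
\[
H(\bar\pi\,|\,\bar\mu\otimes\bar\mu)\le R',\qquad t:=\cost_q(\bar\pi)\le D_q(\mu,R')+3\eta.
\]
The space $(A^n,d_n)$ has $|A|^n$ points, and its diameter $\Delta$ depends on neither $n$ nor $\delta$.

Let $\sigma_n$ be the restriction of $\bar\pi^{\otimes n}$ to the set where its density with respect to $\bar\mu^{\otimes n}\otimes\bar\mu^{\otimes n}$ is at most $e^{nR''}$. By the law of large numbers, the mass of $\sigma_n$ tends to $1$, and $\int d_n^p\dd\bar\pi^{\otimes n}\to t^p$. Lemma~\ref{lem:completion} gives
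\[
T_p\big(\bar\mu^{\otimes n},e^{nR''}+\delta^{-1}\big)^p\le t^p+\delta\Delta^p+o(1).
\]
By Lemma~\ref{lem:sampling}, there is a collection $\bar\CG_n$ of $O(ne^{nR''})$ functions on $A^n$ with
\[
\oW_p\big(\bar\mu^{\otimes n},[\bar\mu^{\otimes n}]_{\bar\CG_n}\big)^p\le t^p+2\delta\Delta^p+o(1).
\]

Let $Q_n:\CS^n\to A^n$ apply $Q$ to each coordinate, and define
\[
e_n(x):=\frac1n\sum_{i=1}^nd(x_i,Q(x_i))^s,\qquad\CG_n:=\{g\circ Q_n:g\in\bar\CG_n\}\cup\{e_n\}.
\]
Then $|\CG_n|\le m_n$ for large $n$. Every $\nu\in[\mu^{\otimes n}]_{\CG_n}$, including $\mu^{\otimes n}$ itself, satisfies $\int e_n\dd\nu\le\eta^s$. By \eqref{eqn:powermean}, this implies $W_p(\nu,(Q_n)_\#\nu)\le\eta$. Also, $(Q_n)_\#\nu\in[\bar\mu^{\otimes n}]_{\bar\CG_n}$. Therefore,
\[
\limsup_{n\to\infty}r_p(\mu^{\otimes n},m_n)\le(t^p+2\delta\Delta^p)^{1/p}+2\eta.
\]
Let $\delta\downarrow0$, then $\eta\downarrow0$, and finally $R'\uparrow R$. The continuity of $D_q(\mu,\cdot\,)$ at $R$ gives the claim.
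\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
A coupling $\pi\in\Gamma(\gamma_1,\gamma_1)$ with correlation $a$ has $\cost_2(\pi)^2=2-2a$. Gaussian measures maximize entropy for a given covariance, so $H(\pi\,|\,\gamma_1\otimes\gamma_1)\ge-\frac12\log(1-a^2)$, with equality when $\pi$ is Gaussian. Hence $D_2(\gamma_1,R)^2=2-2\sqrt{1-e^{-2R}}$.

This function is strictly decreasing, and it equals $\epsilon^2$ at the rate $R_\epsilon>0$ given by $e^{-2R_\epsilon}=\epsilon^2-\epsilon^4/4$. Apply Theorem~\ref{thm:product} with $q=2$ at rates on either side of $R_\epsilon$, and use that $r_p(\gamma_n,\cdot\,)$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
We drop the index $n$, write $|\cdot|$ for the unnormalized Euclidean norm, and let $h$ denote differential entropy. We use two facts.

First, let $\beta\in\CP_2(\R^n)$ have finite differential entropy, and let $S$ be the Brenier map from $\gamma$ to $\beta$. After expanding the square, the dimensional Talagrand inequality (\cite[Theorem~2.1]{BGG}; see also \cite[Theorem~2.1]{BWO}) reads
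\begin{align}
\int\langle z,S(z)\rangle\,\gamma(\mathrm{d}z)\ge n\exp\Big(\frac{h(\beta)-h(\gamma)}n\Big).
\label{eqn:talagrand}
\end{align}
Second, let $X$ have law $\gamma$ and let $U$ take at most $b$ values. Then $h(X|U)\ge h(\gamma)-\log b$. The maximum entropy property of Gaussian measures gives $\EXP|X-\EXP[X|U]|^2\ge nb^{-2/n}$, that is,
\begin{align}
\EXP\big|\EXP[X|U]\big|^2\le n(1-b^{-2/n}).
\label{eqn:shannon}
\end{align}

\emph{Step 1: we select one point from each cell in a correlated way.} Let $A_j$ be the cells with $a_j:=\gamma(A_j)>0$, and let $\beta_j:=\gamma(\,\cdot\,|A_j)$. Then
\[
\sum_ja_jh(\beta_j)=h(\gamma)+\sum_ja_j\log a_j\ge h(\gamma)-\log m.
\]
Let $S_j$ be the Brenier map from $\gamma$ to $\beta_j$, modified on a null set to take values in $A_j$. Put $\bar S:=\sum_ja_jS_j$. By \eqref{eqn:talagrand} and Jensen's inequality, $\int\langle z,\bar S(z)\rangle\,\gamma(\mathrm{d}z)\ge nm^{-1/n}$. The Cauchy--Schwarz inequality then gives
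\[
\int|\bar S|^2\dd\gamma\ge nm^{-2/n}.
\]

\emph{Step 2: we match the remaining moments.} The measures $\nu_z:=\sum_ja_j\delta_{S_j(z)}$ give every cell its correct mass, and $\int\nu_z\,\gamma(\mathrm{d}z)=\gamma$. Apply Tchakaloff's theorem to $\gamma$ and to the following functions of $z$: the integrals $\int g\dd\nu_z$ of the at most $\ell$ further test functions, the integral $\int|y|^2\,\nu_z(\mathrm{d}y)$, and $|\bar S(z)|^2$. We obtain a random variable $U$ with at most $b:=\ell+3$ values under which these functions have the same means as under $\gamma$.

Let $J$ be independent of $U$ with law $(a_j)_j$. Put $Y:=S_J(U)$ and $V:=\EXP[Y|U]=\bar S(U)$. The law $\nu$ of $Y$ belongs to $[\gamma]_{\CG}$, and
\[
\EXP|Y|^2=n,\qquad\EXP|V|^2\le n,\qquad\EXP|Y-V|^2=n-\EXP|V|^2\le n(1-m^{-2/n}).
\]

\emph{Step 3: we bound the distance.} By gluing, let $X$ have law $\gamma$ and be optimally coupled with $Y$. By \eqref{eqn:shannon} and the Cauchy--Schwarz inequality,
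\begin{align*}
\EXP\langle X,Y\rangle&=\EXP\big\langle\EXP[X|U],V\big\rangle+\EXP\big\langle\EXP[X|U,J],Y-V\big\rangle\\
&\le n\sqrt{1-b^{-2/n}}+n\sqrt{\big(1-(bm)^{-2/n}\big)\big(1-m^{-2/n}\big)}=n\big(1-e^{-2R}+o(1)\big).
\end{align*}
In the normalized metric, $W_2(\gamma,\nu)^2=2-\frac2n\EXP\langle X,Y\rangle\ge2e^{-2R}-o(1)$. Radius $\epsilon$ thus requires $m_n\ge(\epsilon^2/2)^{-n/2+o(n)}$. Comparing this with Corollary~\ref{cor:gauss} gives the last assertion.
\end{proof}

\subsection{Proofs of results in Section~\ref{ssec:density}}\label{ssec:proof-density}

For the upper bound, we apply Theorem~\ref{thm:bounds} on one cube. We then tile and allocate test functions as in the classical proof of Zador's theorem \cite{GL}. The following lemma justifies the tiling.

\begin{lemma}\label{lem:mixture}
Let $\CY$ be compact and let $\mu=\sum_{i}a_i\mu_i$ be a finite mixture with $a_i>0$, where $\mu_i\in\CP(\CY_i)$ and $\CY_i\subseteq\CY$ is closed. Then, for any $m_i\in\N$,
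\[
r_p\Big(\mu,\sum_i(m_i+1)\Big)^p\le\sum_ia_i\,r_p(\mu_i,m_i)^p,
\]
where $r_p(\mu_i,m_i)$ is computed in the space $\CY_i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Choose Borel functions $\psi_i\ge0$ with $\psi_i\mu=a_i\mu_i$. After a modification on a $\mu$-null set, $\psi_i$ vanishes outside $\CY_i$ and $\sum_i\psi_i\le1$ everywhere. Given collections $\CG_i$ on $\CY_i$, let $\CG$ consist of all $\psi_i$ and all $\psi_ig$ with $g\in\CG_i$, extended by zero.

If $\nu\in[\mu]_{\CG}$, then $\nu_i:=a_i^{-1}\psi_i\nu$ belongs to $[\mu_i]_{\CG_i}$. The probability measure $\sum_ia_i\nu_i$ is at most $\nu$, so it equals $\nu$. Hence $W_p(\mu,\nu)^p\le\sum_ia_iW_p(\mu_i,\nu_i)^p$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
\emph{Step 1: the lower bound.} Let $e_m$ be the infimum of $W_p(\mu,\nu)$ over the probability measures $\nu$ on $\R^n$ with at most $m$ atoms. Zador's theorem and the ball lower bound for the quantization coefficient \cite[Theorem~6.2 and Section~8]{GL} state that $\lim_mm^{1/n}e_m$ exists and is at least $(n/(n+p))^{1/p}Z$. Tchakaloff's theorem gives $r_p(\mu,m)\ge e_{m+1}$.

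\emph{Step 2: a self-coupling on a large cube.} Both $r_p$ and $Z$ are invariant under linear changes of coordinates. By Auerbach's lemma, we may assume that $\|x\|_\infty\le\|x\|\le\|x\|_1$. Thus $B\subseteq[-1,1]^n$ and $\vol(B)\le2^n$. All cubes below are parallel to the axes.

Let $L:=(2n)^{\lceil p\rceil+2}$ and $\tau:=n/L$, and let $\upsilon$ be the uniform measure on $\Lambda:=[0,L]^n$. Define a symmetric measure on $\Lambda\times\Lambda$ by
\[
\sigma(\mathrm{d}x,\mathrm{d}y):=(1-\tau)\frac{L^n}{\vol(B)}\mathbf 1_B(y-x)\,\upsilon(\mathrm{d}x)\,\upsilon(\mathrm{d}y).
\]
Its two marginals equal $\upsilon-\alpha$ for a measure $\alpha$ with $\tau\upsilon\le\alpha\le\upsilon$. Translation by a vector in $B$ moves at most a fraction $n/L=\tau$ of $\Lambda$ out of $\Lambda$. Hence $\alpha(\Lambda)\le1-(1-\tau)^2\le2\tau$.

Since $L$ is even, we can partition $\Lambda$ into cubes $C$ of side $2$. Let
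\[
\pi:=\sigma+\sum_C\frac{\alpha|_C\otimes\alpha|_C}{\alpha(C)}\in\Gamma(\upsilon,\upsilon).
\]
Since $\alpha(C)\ge\tau2^nL^{-n}\ge\tau\vol(B)L^{-n}$, we have $\pi\le K\,\upsilon\otimes\upsilon$ with $K:=2L^{n+1}/\vol(B)$. Each $C$ has diameter at most $2n$, so $\cost_p(\pi)^p\le1+2\tau(2n)^p\le1+1/n$. Thus $T_p(\upsilon,K)\le1+1/n$.

\emph{Step 3: uniform measures on cubes.} Apply Theorem~\ref{thm:bounds}\ref{s:upper} on $\Lambda$ with
\[
\Delta=nL,\qquad\delta=(n^2L)^{-p},\qquad\eta=1/n,\qquad M=(n^2L+1)^n,
\]
where the centers form the grid of spacing $n^{-2}$. We get $r_p(\upsilon,m_0)\le1+6/n$ for some $m_0$ with
\[
m_0+1\le16K\delta^{-2}\log M+4\le(2n)^{c_p}L^n/\vol(B),
\]
where $c_p$ depends only on $p$. Put
\[
\kappa:=(m_0+1)^{1/n}\,\frac{1+6/n}L\le\Big(\frac{(2n)^{C_p}}{\vol(B)}\Big)^{1/n},\qquad C_p:=c_p+9.
\]
Let $\upsilon_C$ be the uniform measure on a closed cube $C$. Divide $C$ into $k^n$ congruent cubes. Scaling and Lemma~\ref{lem:mixture} give $r_p(\upsilon_C,m)\le\kappa(\vol(C)/m)^{1/n}$ for $m=(m_0+1)k^n$. By monotonicity in $m$,
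\begin{align}
\limsup_{m\to\infty}m^{1/n}r_p(\upsilon_C,m)\le\kappa\vol(C)^{1/n}.
\label{eqn:cube}
\end{align}

\emph{Step 4: general densities.} Let $\theta:=n/(n+p)$, $I:=\int\varrho^\theta\dd x$, and $\zeta\in(0,1)$. By Riemann integrability, there are finitely many closed cubes $C_i\subseteq\CY$ with disjoint interiors and numbers $b_i>0$ such that
\[
\mu=a_0\mu_0+\sum_{i\ge1}b_i\vol(C_i)\,\upsilon_{C_i},\qquad0<a_0\le\zeta,\quad\mu_0\in\CP(\CY).
\]
In particular, $\sum_{i\ge1}\vol(C_i)b_i^\theta\le I$. There is a constant $c$, depending only on $\CY$ and the norm, such that for every $m$ the set $\CY$ has a Borel partition into at most $m$ sets of diameter at most $cm^{-1/n}$. The indicators of these sets show that $r_p(\mu_0,m)\le cm^{-1/n}$.

For $t\to\infty$, apply Lemma~\ref{lem:mixture} with $\lceil t\zeta^\theta\rceil$ test functions for $\mu_0$ and $\lceil t\vol(C_i)b_i^\theta\rceil$ test functions for $\upsilon_{C_i}$. The total number is at most $t(I+\zeta^\theta)+O(1)$. By \eqref{eqn:cube} and the identity $1-\theta p/n=\theta$, the $p$-th power of the resulting radius is at most $(1+o(1))t^{-p/n}(\kappa^pI+c^p\zeta^\theta)$. Therefore,
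\[
\limsup_{m\to\infty}m^{1/n}r_p(\mu,m)\le(I+\zeta^\theta)^{1/n}(\kappa^pI+c^p\zeta^\theta)^{1/p}.
\]
As $\zeta\downarrow0$, the right-hand side tends to $\kappa I^{1/n+1/p}\le(2n)^{C_p/n}Z$. The statement about $m_p(\mu,\epsilon)$ follows by inverting the two bounds and using $(1+p/n)^{n/p}\le e$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:mmot}}\label{ssec:proof-mmot}

\begin{proof}[Proof of Proposition~\ref{prop:mmot}]
The inequality ``$\le$'' in statement~\ref{s:gap} is the Lipschitz case of \cite[Theorem~2.11]{NX}. It holds because reassembling a measure with marginals $\nu_i\in[\mu_i]_{\CG_i}$ changes the integral of a $1$-Lipschitz function by at most $\sum_iW_1(\mu_i,\nu_i)$.

Conversely, let $\nu_i\in[\mu_i]_{\CG_i}$. By Kantorovich--Rubinstein duality, there are $1$-Lipschitz functions $f_i$ with $\int f_i\dd\mu_i-\int f_i\dd\nu_i=W_1(\mu_i,\nu_i)$. The cost $f(x):=\sum_if_i(x_i)$ is $1$-Lipschitz, and
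\[
\mathsf{OT}(f)=\sum_i\int f_i\dd\mu_i,\qquad\mathsf{OT}_{\mathsf{relax}}(f)\le\sum_i\int f_i\dd\nu_i.
\]
Taking the supremum over $\nu_1,\ldots,\nu_N$ proves statement~\ref{s:gap}.

In statement~\ref{s:reassembly}, both optimal values are $0$. By Tchakaloff's theorem, there is a random variable $Y$ with at most $m+1$ values whose law lies in $[\mu]_{\CG_1}$. The law of $(Y,Y)$ is optimal for the relaxation. Let $X_1,X_2$ have law $\mu$, be optimally coupled with $Y$, and be conditionally independent given $Y$. Their joint law $\pi$ is a reassembly. By the data processing inequality, $H(\pi\,|\,\mu\otimes\mu)$ is at most the Shannon entropy of $Y$, hence at most $\log(m+1)$. Thus $\int f\dd\pi\ge D_1(\mu,\log(m+1))$.
\end{proof}

\end{document}
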